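\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\ORD}{\mathrm{ORDERED}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{The Price of Looking for Order with One Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A 1-layer transformer of constant size can check whether $n$ bits are ordered if it has two heads, but not if it has one. We determine how large a 1-head transformer has to be. With dimension $d$ and an output MLP of width $w$, the largest length it can handle is $w^{\Theta(\min\{d,w\})}$, even with infinite precision. The main step is to show that $\Theta(\log n/\log\log n)$ halfspaces are necessary and sufficient to cut the ordered vectors out of the Boolean cube.
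\end{abstract}

\section{Introduction}

Recently, van Doornmalen et al.~\cite{order} separated one attention head from two in 1-layer transformers with an output MLP. Their task is to decide whether $x_1\le \dots\le x_n$ for a binary input $x$. A single 2-head transformer does this for all $n$, while every 1-head transformer fails at some length. For attention-only transformers, such separations already occur at a fixed length~\cite{rajaraman}. With an MLP they cannot, since a large enough MLP handles any given length. So the missing head can be paid for with size, and we ask what the price is.

We show that a 1-head transformer of dimension $d$ with $w$ hidden neurons can reach length $w^{\Theta(\min\{d,w\})}$, and no further. In the model of~\cite{order}, where $w=d$, the smallest dimension that works for length $n$ is therefore
\[\Theta(\log n/\log\log n).\]
If instead $d$ is a large enough constant, the smallest width is $n^{\Theta(1/d)}$.

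\medskip

Behind this is a geometric quantity from~\cite{order}: the least number $\theta_n$ of halfspaces whose intersection contains the ordered points of $\{0,1\}^n$ and no other point of $\{0,1\}^n$. In the terminology of Jeroslow~\cite{jeroslow}, it is the index of the set of ordered points. It is proved in~\cite{order} that $\theta_n\to\infty$. That proof bounds $\theta_n$ from below by the chromatic number of the double shift graph, which is $\Theta(\log\log n)$, see~\cite{shift}. In the other direction, Averkov, Keil and Weltge~\cite{akw} showed that the relaxation complexity of the standard simplex is $O(\log n)$, and this implies $\theta_n=O(\log n)$. To our knowledge, these were the best bounds. We prove that neither is tight, and that $\theta_n=\Theta(\log n/\log\log n)$.

Our construction, like that of~\cite{akw}, joins $q$ copies of a smaller instance and gives each copy two inequalities of its own. In~\cite{akw} this takes $2q$ new inequalities. We need just 2 new ones, because the inequalities of one copy can also do the recursive work in all the other copies. This saving is specific to the Boolean cube. To exclude all other \emph{integer} points one needs $\Omega(\log n)$ inequalities, as Averkov and Schymura~\cite{as} showed, improving an $\Omega(\log n/\log\log n)$ bound of Weltge~\cite{weltge}.

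Those two lower bounds use integer points far outside the cube, so they say nothing about $\theta_n$. Our lower bound, which is the main technical part of this note, finds a non-ordered binary vector that satisfies all the given inequalities. The vectors used in~\cite{order} consist of four runs of equal bits. Ours may have one pair of runs for each inequality, and these pairs are found at different scales.

The cost of having too few heads has been studied for other tasks, under restrictions that we do not need. Yu et al.~\cite{yu} bound the magnitude of the weights, and Hsu and Xu~\cite{hsuxu} bound the precision and use a linear readout.

\medskip

As for the model, our lower bound allows arbitrary real parameters and an arbitrary input embedding, and the transformer has to be correct at one length only. Our constructions use an additive, length-independent embedding, and they are correct at all lengths up to the stated one.

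\section{Preliminaries}

\paragraph{Basic Notation.}
Logarithms are in base 2, and $[k]=\{1,\dots,k\}$. A vector $x\in\{0,1\}^n$ is \emph{ordered} if $x_1\le\dots\le x_n$, and $\ORD_n$ is the indicator function of the ordered vectors. Linear inequalities may be strict or non-strict.

For $x\in\{0,1\}^n$, put $x_0=0$ and $x_{n+1}=1$, and define the set of \emph{switches}
\[S(x)=\{i\in\{0,\dots,n\}: x_i\ne x_{i+1}\}.\]
This is a bijection between $\{0,1\}^n$ and the subsets of $\{0,\dots,n\}$ of odd size, which we call \emph{odd sets}. Ordered vectors correspond to singletons. For a function $f$ and an odd set $S=\{i_1<\dots<i_{2p+1}\}$, we write
\[f[S]=f(i_1)-f(i_2)+f(i_3)-\dots+f(i_{2p+1}),\]
and we refer to the signs in this sum as the signs of the elements of $S$. We have
\begin{equation}\label{eq_switch}
f[S(x)]=\sum_{i=0}^n f(i)(x_{i+1}-x_i)=f(0)+\sum_{i=1}^n(1-x_i)\bigl(f(i)-f(i-1)\bigr).
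\end{equation}
Hence the affine functions of $x$ are exactly the functions $f[S(x)]$ with $f\colon\{0,\dots,n\}\to\mathbb{R}$.

\paragraph{Attention Layers.}
We use the model of~\cite{order}, except that the width of the MLP is a separate parameter. A 1-head layer of \emph{dimension} $d$ and \emph{width} $w$ is given by $Q,K,V,W_O\in\mathbb{R}^{d\times d}$, $W_1\in\mathbb{R}^{w\times d}$, $W_2\in\mathbb{R}^{d\times w}$, $b_1\in\mathbb{R}^w$ and $b_2\in\mathbb{R}^d$. Only its output $\beta_n$ in the last position matters here. On input $\alpha_1,\dots,\alpha_n\in\mathbb{R}^d$, it is defined by
\begin{align}
y&=\alpha_n+W_O\,\frac{\sum_{i=1}^n\exp\{\langle K\alpha_i,Q\alpha_n\rangle/\sqrt d\}\,V\alpha_i}{\sum_{i=1}^n\exp\{\langle K\alpha_i,Q\alpha_n\rangle/\sqrt d\}},\label{eq_y}\\
\beta_n&=W_2\cdot\ReLU(W_1y+b_1)+b_2.\nonumber
\end{align}

\paragraph{Transformers.}
A 1-head 1-layer transformer over a vocabulary $\mathcal V\supseteq\{0,1,\bot\}$ consists of such a layer, an embedding $\mathrm E\colon\mathcal V\times\mathbb{N}^2\to\mathbb{R}^d$, and a matrix $W\in\mathbb{R}^{|\mathcal V|\times d}$. On input $x_1\dots x_n$, the layer receives $\alpha_i=\mathrm E(x_i,i,n)$. The coordinates of $W\beta_n$ are the \emph{scores} of the tokens. The output is the token with the largest score, or $\bot$ in case of a tie. The transformer \emph{computes} $\ORD_n$ if it outputs $\ORD_n(x)$ on every $x\in\{0,1\}^n$. The embedding is \emph{additive and length-independent} if $\mathrm E(\sigma,i,n)$ is the sum of a function of $\sigma$ and a function of $i$.

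\section{Main Results}

\begin{theorem}\label{thm_main}
There are constants $c,C,t_0>0$ such that the following holds for all $d,w$ with $t=\min\{d,w\}\ge t_0$.
\begin{enumerate}
\item[(a)] Some 1-head 1-layer transformer of dimension $d$ and width $w$, with an additive and length-independent embedding, computes $\ORD_n$ for all $n\le w^{ct}$.
\item[(b)] If a 1-head 1-layer transformer of dimension $d$ and width $w$ computes $\ORD_n$, then $n\le w^{Ct}$.
\end{enumerate}
In particular, for $w=d$, the least dimension in which one head computes $\ORD_n$ is $\Theta(\log n/\log\log n)$.
\end{theorem}

\begin{theorem}\label{thm_theta}
$\theta_n=\Theta(\log n/\log\log n)$.
\end{theorem}

Both theorems rest on one combinatorial lemma. Let $P$ be a finite set of integers. We call functions $f_1,\dots,f_k\colon P\to[0,\infty)$ a \emph{separating system} on $P$ if for every odd $S\subseteq P$ with $|S|\ge3$ there is $j$ with $f_j[S]<0$. This notion depends only on the order of the elements of $P$, and it is preserved when we pass to a subset of $P$. Let $N(k)$ be the supremum of the sizes of sets that have a separating system of $k$ functions.

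\begin{lemma}\label{lem_geom}
For all integers $q,k\ge1$:
\begin{enumerate}
\item[(a)] there is a separating system of $2q$ integer-valued functions on a set of size $q!$;
\item[(b)] $N(k)<(k+1)^{180(k+1)}$.
\end{enumerate}
\end{lemma}

Lemma~\ref{lem_geom}(a) and Theorem~\ref{thm_main}(a) are proved in Subsection~\ref{subsec_constr}, and Lemma~\ref{lem_geom}(b) in Subsection~\ref{subsec_geom}. We first derive the remaining statements.

\begin{lemma}\label{lem_restrict}
Suppose that a system of $k$ linear inequalities is satisfied by $p$ ordered vectors of $\{0,1\}^n$ and by no non-ordered one. Then $p\le N(k)$.
\end{lemma}
\begin{proof}
As the cube is finite, a strict inequality can be replaced by a non-strict one with the same binary solutions. By~\eqref{eq_switch}, the system then has the form $f_j[S(x)]\ge0$, $j\in[k]$. Let $P$ be the set of those $i$ with $f_j(i)\ge0$ for all $j$. Then $|P|=p$, and $f_1,\dots,f_k$ are a separating system on $P$.
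\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_theta}]
Lemma~\ref{lem_restrict} gives $n+1\le N(\theta_n)$, so $\theta_n=\Omega(\log n/\log\log n)$ by Lemma~\ref{lem_geom}(b). Conversely, take the least $q$ with $q!\ge n+1$. By Lemma~\ref{lem_geom}(a), there is a separating system $f_1,\dots,f_{2q}$ on $\{0,\dots,n\}$. The binary solutions of the inequalities $f_j[S(x)]\ge0$ are exactly the ordered vectors. Thus $\theta_n\le2q=(2+o(1))\log n/\log\log n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(b)]
The first two steps, clearing the softmax denominator and passing to a frequent pattern, follow~\cite{order,parity}.

Let $n\ge 2$, and fix $x_n=1$. The transformer now decides whether $x\in\{0,1\}^{n-1}$ is ordered, and there are $n$ ordered vectors $x$. Since $\alpha_n$ is fixed, each summand in~\eqref{eq_y} depends on at most one bit of $x$. So $y=y(x)$ is an affine vector function of $x$, divided by an affine function that is positive on the cube. On the cube, a linear inequality in $y(x)$ is therefore equivalent to a linear inequality in $x$.

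The \emph{pattern} of $y\in\mathbb{R}^d$ is the set of positive coordinates of $W_1y+b_1$. There are at most $2^w$ patterns. There are also at most $\sum_{i\le d}\binom wi\le(w+1)^d$ of them, by the standard bound on the number of cells of a hyperplane arrangement. Take the pattern shared by the largest number $p$ of ordered vectors, so that
\[n\le\min\{2^w,(w+1)^d\}\cdot p.\]
The set of all $y$ with this pattern is given by $w$ linear inequalities, and the scores are affine on this set. Add the inequality saying that token 1 has a larger score than token 0. The resulting $w+1$ inequalities hold at $y(x)$ for $p$ ordered vectors $x$ and for no non-ordered one. By Lemmas~\ref{lem_restrict} and~\ref{lem_geom}(b),
\begin{equation}\label{eq_width}
n\le2^w\,N(w+1)=w^{O(w)}.
\end{equation}
This settles the case $w\le d$.

Now let $d<w$. Shift each of the $w+1$ inequalities slightly, so that its truth value at every point $y(x)$ is unchanged and no $y(x)$ lies on its boundary. Make the inequalities non-strict, and intersect with a cube that has all points $y(x)$ in its interior. We obtain a $d$-dimensional polytope with at most $w+1+2d$ facets. Its barycentric subdivision has one $d$-simplex for each maximal chain of faces. Each proper face in such a chain is the intersection of the next larger one with a facet of the polytope, so there are at most $(w+1+2d)^d$ simplices. Every simplex is given by $d+1$ inequalities and contains no $y(x)$ with $x$ non-ordered. Applying Lemma~\ref{lem_restrict} to each simplex, we get
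\[n\le(w+1)^d\,(w+1+2d)^d\,N(d+1)=w^{O(d)}.\qedhere\]
\end{proof}

\subsection{Constructions with 1 Head}\label{subsec_constr}

\begin{proof}[Proof of Lemma~\ref{lem_geom}(a)]
For $q=1$, take two functions equal to 1 on a single point. Now let $q\ge2$, and let $g_1,\dots,g_{2q-2}$ be an integer-valued separating system on a set of size $s=(q-1)!$. Let $A$ be the largest value that these functions take, and put $M=q!\,A+1$. Place $q$ copies $B_1,\dots,B_q$ of the set one after another. We define $2q$ functions $u_1,v_1,\dots,u_q,v_q$ on their union. On $B_j$:
\begin{itemize}
\item at the $i$-th point, $u_j$ equals $Mi$ and $v_j$ equals $M(s+1-i)$;
\item the other $2q-2$ functions are copies of $g_1,\dots,g_{2q-2}$, in any order.
\end{itemize}

Let $S$ be an odd set with $|S|\ge3$. If $S$ lies inside one $B_j$, then one of the copied functions is negative on it. Otherwise, two consecutive elements of $S$ lie in different copies, and one of them has the minus sign. So, for some $j$, the last or the first element of $S\cap B_j$ has the minus sign.

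Suppose that it is the last one. Split $S\cap B_j$ into consecutive pairs, starting from its end. Each pair has signs $(+,-)$ and contributes at most $-M$ to $u_j[S]$. If an element is left over, it has the minus sign and also contributes at most $-M$. The elements outside $B_j$ contribute at most $q!\,A<M$ in total. Hence $u_j[S]<0$. Symmetrically, if the first element of $S\cap B_j$ has the minus sign, then $v_j[S]<0$.
\end{proof}

The next lemma turns tests on alternating sums into transformers.

\begin{lemma}\label{lem_impl}
Let $g\colon\{0,\dots,n\}\to\mathbb{R}^r$, and let $F(z)=\sum_{j=1}^{w}c_j\,\ReLU(\langle a_j,z\rangle+e_j)$. Suppose that $F(g[S])=0$ for all singletons $S\subseteq\{0,\dots,n\}$, and $F(g[S])\ge1$ for all other odd $S\subseteq\{0,\dots,n\}$. Then a 1-head 1-layer transformer of dimension $2r+5$ and width $w+2$, with an additive and length-independent embedding, computes $\ORD_{n'}$ for all $n'\le n$.
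\end{lemma}
\begin{proof}
Put $\Delta(1)=g(1)$ and $\Delta(i)=g(i)-g(i-1)$ for $2\le i\le n$, and $\Delta(i)=0$ for $i>n$. Let $\delta(i)$ be 1 for $i=1$ and 0 otherwise. The embedding of $x_i$ is $(1,x_i,\delta(i),\Delta(i))$, followed by $r+2$ zeros. The attention logits are $-Tx_i$, where $T$ is a large constant. The head writes the weighted average of $(x_i,\delta(i),\Delta(i))$ into the last $r+2$ coordinates.

Let $(\xi,\eta,\gamma)$ be the limit of this average as $T\to\infty$. If the input $x$ has a zero, this is the plain average over the positions of the zeros. There are three cases.
\begin{enumerate}
\item If $x_1=0$ and $x$ has $p$ zeros, then $\xi=0$, $\eta=1/p\ge 1/n$ and, by~\eqref{eq_switch}, $\gamma=g[S(x)]/p$.
\item If $x_1=1$ and $x$ has a zero, then $\xi=\eta=0$. Such $x$ is not ordered.
\item If $x$ has no zeros, then $\xi=1$. Such $x$ is ordered.
\end{enumerate}
The MLP computes
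\[\Psi=\sum_{j=1}^wc_j\,\ReLU(\langle a_j,\gamma\rangle+e_j\eta)+A\cdot\ReLU(1-n\eta)-A'\cdot\ReLU(\xi).\]
In case 1, $\Psi=F(g[S(x)])/p$. There are finitely many inputs of length at most $n$. So we can choose $A$ such that $\Psi\ge1$ in case 2, and then $A'$ such that $\Psi\le0$ in case 3. Now $\Psi\le0$ on ordered inputs and $\Psi\ge1/n$ on the others. Give token 1 the score $\frac1{2n}-\Psi$, token 0 the opposite score, and all other tokens the score 0. By continuity, the transformer is correct for a large enough finite $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}(a)]
Let $q=\lfloor(t-7)/4\rfloor$. Unused coordinates and neurons can be set to zero, so it is enough to stay within dimension $d$ and width $w$.

\emph{Case $w\le t^2$.} Apply Lemma~\ref{lem_impl} to the $2q$ functions from Lemma~\ref{lem_geom}(a), with $F(z)=\sum_j\ReLU(-z_j)$. The dimension is $4q+5$, the width is $2q+2$, and we reach length $q!-1=t^{\Omega(t)}=w^{\Omega(t)}$.

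\emph{Case $w>t^2$.} Let $b=\lfloor(w-2)/(2q)\rfloor$, which is at least $\sqrt w$ for large $t$, and let $n=b^q-1=w^{\Omega(t)}$. For $i\in\{0,\dots,n\}$, let $\iota(i)=i$, and let $u_1(i),\dots,u_q(i)$ be the base-$b$ digits of $i$, from the least to the most significant. We take $g$ to consist of the $2q+1$ functions $\iota$, $u_\ell$ and $u_\ell\cdot\iota$, for $\ell\in[q]$.

The function
\[\pi(U,I)=\sum_{j=1}^{b-1}\Bigl(\ReLU\bigl(I+n(U-j)\bigr)-\ReLU\bigl(n(U-j)\bigr)\Bigr)\]
equals $U\cdot I$ whenever $U\in\{0,\dots,b-1\}$ and $0\le I\le n$. For an odd set $S$, define the integer
\[D_\ell(S)=(u_\ell\cdot\iota)[S]-\pi\bigl(u_\ell[S],\iota[S]\bigr).\]

Suppose that the elements of $S$ agree in all digits above the $\ell$-th. We claim that $D_\ell(S)=0$ if $u_\ell$ is constant on $S$, and $D_\ell(S)\ge1$ otherwise. Both $u_\ell$ and $\iota$ are non-decreasing on $S$, and an alternating sum of an odd number of non-decreasing terms lies between the first and the last term. So $\pi$ computes the product, and $D_\ell(S)$ is the value of
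\begin{equation}\label{eq_cov}
(u\cdot\iota)[S]-u[S]\cdot\iota[S]
\end{equation}
at $u=u_\ell$. This expression is linear in $u$ and vanishes on constants. On $S$, the function $u_\ell$ is a constant plus a sum of indicators of non-empty proper suffixes of $S$. It remains to see that~\eqref{eq_cov} is positive when $u$ is such an indicator. If the suffix has even size, then $u[S]=0$, and~\eqref{eq_cov} is the signed sum of the suffix, whose signs are $-,+,\dots,-,+$. If it has odd size, then $u[S]=1$, and~\eqref{eq_cov} is minus the signed sum of the remaining prefix, whose signs are $+,-,\dots,+,-$. Both quantities are positive, which proves the claim.

Let $F=\sum_\ell A^\ell D_\ell$, where $A=1+\sum_\ell\max_S|D_\ell(S)|$. On singletons, $F=0$. For any other odd $S$, let $\ell$ be the most significant digit that is not constant on $S$. Then $D_\ell(S)\ge1$ and $D_{\ell'}(S)=0$ for $\ell'>\ell$, so $F\ge A^\ell-A^{\ell-1}(A-1)\ge1$. Using $z=\ReLU(z)-\ReLU(-z)$ for the linear terms, we can write $F$ with $2bq$ neurons. Lemma~\ref{lem_impl} gives dimension $4q+7\le d$ and width $2bq+2\le w$.
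\end{proof}

\subsection{Proof of Lemma~\ref{lem_geom}(b)}\label{subsec_geom}

Put
\[R=k+1,\qquad L=3R,\qquad m=R^{60}.\]
Assume for contradiction that $f_1,\dots,f_k$ are a separating system on $P=\{0,\dots,m^L-1\}$. After adding a small constant to each function, we may assume that they are strictly positive.

For $0\le\ell\le L$, cut $P$ into intervals of length $m^\ell$, called \emph{$\ell$-blocks}. For $\ell\ge1$, the \emph{children} of an $\ell$-block are the $m$ blocks of level $\ell-1$ inside it.

We look for an odd set $S$ with $|S|\ge 3$ on which no function is negative. It will have at most $R$ elements with the minus sign. Then $f_j[S]\ge0$ holds for either of two reasons: $f_j$ is nearly constant on $S$, or its value at one element with the plus sign is at least $R$ times its value at every element with the minus sign. Our first step is to decide, at each level, which functions are to be treated as nearly constant.

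\begin{claim}\label{cl_flat}
There are sets $X_0\subseteq X_1\subseteq\dots\subseteq X_L\subseteq P$ and $[k]\supseteq J_1\supseteq\dots\supseteq J_L$ such that $|X_0|\ge m^L/(2^LR^{5k})$ and, for every $\ell\in[L]$ and every $\ell$-block $B$:
\begin{enumerate}
\item[(i)] if $j\in J_\ell$ and $u,v\in X_\ell\cap B$, then $f_j(u)\le(1+1/R)f_j(v)$;
\item[(ii)] if $j\notin J_\ell$ and $u\in X_{\ell-1}\cap B$, then $R^2f_j(u)\le\max_{X_\ell\cap B}f_j$.
\end{enumerate}
\end{claim}
\begin{proof}
Start with $X=P$ and $J=\varnothing$, and go through the levels $\ell=L,\dots,1$. At level $\ell$, the \emph{$j$-ratio} of $u\in X$ is $(\max_{X\cap B}f_j)/f_j(u)$, where $B$ is the $\ell$-block of $u$ and $X$ is the current set. Call $u$ \emph{$j$-high} if its $j$-ratio is less than $R^2$.

Suppose that, for some $j\notin J$, at least $|X|/(2k)$ points are $j$-high. Since $(1+1/R)^{R^3}>R^2$, they can be split into $R^3$ classes, in each of which the $j$-ratios differ by a factor of at most $1+1/R$. Replace $X$ by the largest class and add $j$ to $J$. From now on, $f_j$ varies by a factor of at most $1+1/R$ on the part of $X$ inside any block of level at most $\ell$.

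Repeat this step at level $\ell$ as long as possible. Then set $X_\ell=X$ and $J_\ell=J$, and delete from $X$, all at once, the points that are $j$-high for some $j\notin J$. At least half of the points remain. After level 1, set $X_0=X$.

Properties (i) and (ii) hold by construction. There are $L$ deletions, each costing a factor of at most 2. There are at most $k$ additions to $J$, each costing a factor of at most $2kR^3\le R^5$.
\end{proof}

The elements with the minus sign will come from a subset of $X_0$, which we shrink step by step. For $Z\subseteq X_0$ and $\ell\in[L]$, we say that:
\begin{itemize}
\item $Z$ \emph{branches} at level $\ell$ if every $\ell$-block that meets $Z$ has at least two children that meet $Z$;
\item $Z$ is \emph{collapsed} at level $\ell$ if every $\ell$-block has at most one child that meets $Z$;
\item an index $j$ \emph{guards} $Z$ at level $\ell$ if, whenever $u,v\in Z$ lie in different children of one $\ell$-block, some child strictly between these two contains a point $t\in X_{\ell-1}$ with $f_j(t)\ge R\max\{f_j(u),f_j(v)\}$.
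\end{itemize}
The point $t$ need not belong to $Z$. Because of this, being guarded passes to subsets of $Z$, and so does being collapsed. Branching does not.

An \emph{assignment} is a set $G\subseteq[k]$, possibly empty, with an injective map $\lambda\colon G\to[L]$. It \emph{fits} $Z$ if, for every $j\in G$, the set $Z$ branches at level $\lambda(j)$ and $j$ guards $Z$ at this level. The next claim shows that such an assignment takes care of all indices in $G$ simultaneously.

\begin{claim}\label{cl_witness}
Let $C$ be a child of an $\ell$-block $B$, let $Z\subseteq X_0\cap C$ be non-empty, and let $(G,\lambda)$ be an assignment that fits $Z$ and uses only levels below $\ell$. Then there are no $u,v\in X_0\cap B$, with $u$ to the left and $v$ to the right of $C$, such that
\[\max\{f_j(u),f_j(v)\}\ge R\max_Zf_j\qquad\text{for all }j\notin G\cup J_\ell.\]
\end{claim}
\begin{proof}
Suppose that such $u,v$ exist. For $j\in G$, take a point of $Z$ where $f_j$ is largest. It lies in a child $C'$ of a $\lambda(j)$-block. By branching, this block has another child $C''$ that meets $Z$, and we choose it so that no child between $C'$ and $C''$ meets $Z$. By guarding, some child between them contains a point $t_j\in X_{\lambda(j)-1}\cap C$ with $f_j(t_j)\ge R\max_Zf_j$.

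The point $t_j$ lies strictly between two consecutive points of $Z$, and the smallest block containing these two points has level $\lambda(j)$. As $\lambda$ is injective, different indices $j$ give different pairs of consecutive points. So, if $t_{(1)}<\dots<t_{(p)}$ are the points $t_j$, where $p=|G|$, we can choose $s_0,\dots,s_p\in Z$ with
\[u<s_0<t_{(1)}<s_1<\dots<t_{(p)}<s_p<v.\]
Let $S$ consist of these $2p+3$ points. Its elements with the minus sign are $s_0,\dots,s_p$, and $p+1\le R$.

If $j\notin J_\ell$, then $f_j$ is at least $R\max_Zf_j$ at an element with the plus sign: at $t_j$ if $j\in G$, and at $u$ or $v$ otherwise. Hence $f_j[S]\ge0$. If $j\in J_\ell$, put $a=\min_Sf_j$. Since $S\subseteq X_\ell\cap B$, Claim~\ref{cl_flat}(i) gives
\[f_j[S]\ge(p+2)a-(p+1)(1+1/R)a\ge0.\]
So no function is negative on $S$, a contradiction.
\end{proof}

Call a level $\ell\in\{2,\dots,L\}$ \emph{steady} if $J_\ell=J_{\ell-1}$. There are at least $L-1-k=2R$ steady levels. At a steady level, we can make progress at a cost that is much smaller than $m$.

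\begin{claim}\label{cl_step}
Let $\ell$ be steady, let $Z\subseteq X_0$ be non-empty, and let $(G,\lambda)$ be an assignment that fits $Z$ and uses only levels below $\ell$. Then there is $Z'\subseteq Z$ with $|Z'|\ge|Z|/(32R^3\log m)$ such that $Z'$ is collapsed at level $\ell$, or some $j\notin G$ guards $Z'$ at level $\ell$.
\end{claim}
\begin{proof}
Put $H=[k]\setminus(G\cup J_\ell)$ and $r=3k+5\le4R$. Consider any $r$ children $C_1,\dots,C_r$ of one $\ell$-block that all meet $Z$, listed from left to right. For $j\in H$, let $\mu_j(i)$ be the maximum of $f_j$ on $X_{\ell-1}\cap C_i$. As $\ell$ is steady, $j\notin J_{\ell-1}$, and Claim~\ref{cl_flat}(ii) at level $\ell-1$ gives
\begin{equation}\label{eq_low}
R^2f_j(z)\le\mu_j(i)\qquad\text{for all }z\in Z\cap C_i.
\end{equation}
We first show that there is $i\in\{2,\dots,r-1\}$ such that every $z\in Z\cap C_i$ has an index $j\in H$ with
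\begin{equation}\label{eq_flank}
Rf_j(z)\le\min\{\mu_j(i-1),\mu_j(i+1)\}.
\end{equation}

Suppose not. Then for every $i\in\{2,\dots,r-1\}$ there is $z_i\in Z\cap C_i$ that violates~\eqref{eq_flank} for all $j\in H$. By~\eqref{eq_low}, we get $\mu_j(i)>\min\{\mu_j(i-1),\mu_j(i+1)\}$. That is, $\mu_j(i)\le\mu_j(i-1)$ implies $\mu_j(i+1)<\mu_j(i)$. Hence each $\mu_j$ is non-decreasing up to some index $p_j$ and non-increasing from $p_j$ on. The set $\{3,\dots,r-2\}$ has $3k+1$ elements, so it contains an $i$ with $|i-p_j|\ge2$ for all $j\in H$. If $i+2\le p_j$, then
\[Rf_j(z_{i+1})>\min\{\mu_j(i),\mu_j(i+2)\}=\mu_j(i)\ge R^2\max_{Z\cap C_i}f_j.\]
If $i-2\ge p_j$, the same bound holds for $z_{i-1}$. The assignment fits $Z\cap C_i$, because a block of level below $\ell$ that meets $C_i$ lies inside $C_i$. This contradicts Claim~\ref{cl_witness}, applied to $Z\cap C_i$ with $u=z_{i-1}$ and $v=z_{i+1}$.

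We now construct $Z'$. Classify the $(\ell-1)$-blocks $C$ that meet $Z$ by the value of $\lfloor\log|Z\cap C|\rfloor$. There are at most $1+L\log m\le4R\log m$ classes. Keep the class that contains the most points of $Z$. Inside every $\ell$-block, cut the kept children, from left to right, into groups of size $r$ and at most one smaller group. From each group of size $r$, select a child $C_i$ as above, and label each $z\in Z\cap C_i$ with an index $j\in H$ that satisfies~\eqref{eq_flank}. From each smaller group, select any child and label its points of $Z$ with $0$.

At least a $1/(4R)$ fraction of the kept children are selected. The numbers of points of $Z$ in kept children differ by a factor of at most 2, so at least $|Z|/(32R^2\log m)$ points are labelled. There are at most $R$ labels. Let $Z'$ be the set of points with the most frequent one.

If this label is $0$, then $Z'$ is collapsed at level $\ell$. Suppose that it is $j\in H$, and let $u<v$ be points of $Z'$ in different children of one $\ell$-block. These children were selected from different groups. So the child that follows the child of $u$ in its group, and the child that precedes the child of $v$ in its group, both lie strictly between them. By~\eqref{eq_flank}, the former contains a point of $X_{\ell-1}$ where $f_j\ge Rf_j(u)$, and the latter contains one where $f_j\ge Rf_j(v)$. Of these two points, the one with the larger value of $f_j$ shows that $j$ guards $Z'$.
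\end{proof}

Passing to $Z'$ may destroy branching at the levels that are already in use. The last claim repairs this.

\begin{claim}\label{cl_prune}
Let $Z\subseteq X_0$, and let $\Lambda$ be a set of at most $k$ levels. Then there is $Z'\subseteq Z$ with $|Z'|\ge|Z|/R$ that branches at all levels of $\Lambda$, or is collapsed at one of them.
\end{claim}
\begin{proof}
While there are $\ell\in\Lambda$ and an $\ell$-block with exactly one child that meets the current set, remove the current points of this block and mark them with $\ell$. Each block is treated at most once, so the points marked with $\ell$ form a set that is collapsed at level $\ell$. The points that are never removed form a set that branches at all levels of $\Lambda$. Take the largest of these at most $k+1$ sets.
\end{proof}

We now put the claims together. We maintain a non-empty set $Z$, an assignment $(G,\lambda)$ such that every $j\in G$ guards $Z$ at level $\lambda(j)$, and a set $\Gamma$ of levels, disjoint from $\lambda(G)$, at which $Z$ is collapsed. These conditions are preserved when $Z$ shrinks. Initially, $Z=X_0$ and $G=\Gamma=\varnothing$. For each steady level $\ell$, in increasing order, we do the following.
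\begin{enumerate}
\item Replace $Z$ by the subset from Claim~\ref{cl_prune} for $\Lambda=\lambda(G)$. If it is collapsed at a level $\lambda(j)$, add this level to $\Gamma$, remove $j$ from $G$, and repeat this step. Otherwise the assignment fits $Z$, and we go to step 2.
\item Replace $Z$ by the subset from Claim~\ref{cl_step}. If it is collapsed at level $\ell$, add $\ell$ to $\Gamma$. Otherwise some $j\notin G$ guards it at level $\ell$. Add $j$ to $G$ and set $\lambda(j)=\ell$.
\end{enumerate}

At the end, every steady level belongs to $\Gamma$ or to $\lambda(G)$. Since $|G|\le k$, we have $|\Gamma|\ge2R-k\ge R$. The number of $(\ell-1)$-blocks that meet $Z$ is at most $m$ times the number of $\ell$-blocks that meet $Z$, and for $\ell\in\Gamma$ the two numbers are equal. Therefore
\[|Z|\le m^{L-R}.\]
On the other hand, Claim~\ref{cl_step} is applied at most $L$ times. Claim~\ref{cl_prune} is applied at most $2L$ times, because each application adds a new level to $\Gamma$ or is followed by step 2. Hence
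\[|Z|\ge\frac{m^L}{2^LR^{5k}\cdot R^{2L}\cdot(32R^3\log m)^L}\ge\frac{m^L}{R^{5R}\,(64R^5\log m)^{3R}}.\]
Comparing the two bounds, and using $\log m=60\log R\le2^6R$ and $R\ge2$, we obtain
\[R^{60}=m\le2^{18}R^{20}(\log m)^3\le2^{36}R^{23}\le R^{59},\]
a contradiction. Thus $N(k)<m^L=(k+1)^{180(k+1)}$.\qed

\begin{remark}
Neither depth nor adaptivity helps. In a ReLU network of any depth with $w$ hidden neurons in total, an activation pattern is still described by $w$ linear inequalities. So~\eqref{eq_width} remains valid, and one head needs $\Omega(\log n/\log\log n)$ neurons in every dimension. Similarly, if a decision tree of depth $k$ that queries linear inequalities computes $\ORD_n$, then Lemma~\ref{lem_restrict}, applied to each accepting leaf, gives $n+1\le2^kN(k)$. Together with Theorem~\ref{thm_theta}, this shows that the optimal depth is $\Theta(\log n/\log\log n)$. We did not optimize the constant $180$, and we do not know whether $\theta_n\log\log n/\log n$ has a limit.
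\end{remark}

\end{document}
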